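# SECOND-ORDER ERROR BOUNDS FOR INEQUALITY SYSTEMS WITH UNEQUAL SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum of $m$ functions of class $C^2$ on a Hilbert space, and let $S=\{f\le 0\}$. Wu and Ye obtained an error bound for $S$ from directions of negative curvature along which the active functions have equal slopes. We determine how much is lost when the slopes differ. Suppose that at each point outside $S$ there is a $k$-dimensional subspace on which all $m$ Hessians are at most $-2c<0$ and all $m$ gradients lie within $\sigma$ of a common vector. Then $S$ is nonempty and
$$c\,d_S(x)^2\le \max\{f(x),0\}+D(m,k)\,\sigma\,d_S(x).$$
The best constant $D(m,k)$ is zero for $m\le k$ and has order $\sqrt{\ln(m/k)/k}$ for all $m>k$. We find its exact asymptotic value as $m-k\to\infty$ in terms of a Gaussian integral. The matching lower bounds come from finite-dimensional polynomial systems, at points with arbitrarily small residual.

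**Key words.** error bounds, inequality systems, second-order conditions, negative curvature, best constants, discrepancy

**AMS subject classifications.** 49J52, 90C26, 90C31

## 1. Introduction

Let $X$ be a real Hilbert space, let $I:=\{1,\dots,m\}$, and let $f_i:X\to\mathbb R$ be $C^2$ for $i\in I$. Write
$$f:=\max_{i\in I}f_i,\qquad S:=\{x:f(x)\le0\},\qquad t_+:=\max\{t,0\},$$
and let $d_S$ be the distance to $S$, with $d_\emptyset=+\infty$.

For such systems, the global case of a theorem of Wu and Ye [16, Theorem 3.7] reads as follows. Let $c>0$. Suppose that at each $x\notin S$ there is a unit vector $u$ along which the functions attaining the maximum have the same slope $\langle\nabla f_i(x),u\rangle$ and satisfy $\frac12\langle\nabla^2f_i(x)u,u\rangle\le-c$. Then $S\ne\emptyset$ and $c\,d_S^2\le4f_+$. The constant depends on neither $m$ nor $X$. However, an arbitrarily small perturbation can destroy the equality of the slopes. This suggests the following condition.

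**Definition 1.1.** Let $k\ge1$, $c>0$, and $\sigma\ge0$. The system satisfies $C_k(c,\sigma)$ at $x$ if there are a $k$-dimensional subspace $E\subseteq X$ and a vector $\xi\in X$ such that, for all $i\in I$ and $u\in E$,
$$\tfrac12\langle\nabla^2f_i(x)u,u\rangle\le-c\|u\|^2,\qquad |\langle\nabla f_i(x)-\xi,u\rangle|\le\sigma\|u\|. \tag{1}$$

Both $E$ and $\xi$ may depend on $x$ in any way. Let $D(m,k)$ be the infimum of the numbers $D\ge0$ with the following property: for all $X$, $c$, and $\sigma$, every system of $m$ inequalities satisfying $C_k(c,\sigma)$ outside $S$ has $S\ne\emptyset$ and
$$c\,d_S(x)^2\le f(x)_++D\sigma\,d_S(x)\quad\text{for all }x\in X. \tag{2}$$
This implies $d_S\le\sqrt{f_+/c}+D\sigma/c$, an error bound with an additive defect.

To measure the part of the defect that no choice of residual function can remove, we use a second constant. Let $D_0(m,k)$ be the supremum of the numbers $r\ge0$ such that, for every $\epsilon>0$, some system of $m$ polynomials on some Euclidean space satisfies $C_k(1,1)$ outside $S$ and has a point with $f(x)\le\epsilon$ and $d_S(x)\ge r$. Letting $\epsilon\to0$ in (2) shows that $D_0\le D$.

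Our main purpose is to determine these constants. Let $Z$ be a standard normal variable with density $\varphi$. For $0<k<m$ put
$$T(m,k):=2m\int_z^\infty\frac{\varphi(t)}{t^2}\,dt,\qquad\text{where }\ \mathbf P(|Z|>z)=\frac km. \tag{3}$$
Theorem 4.1 shows that both constants have order $\sqrt{\ln(m/k)/k}$ for all $m>k$, and that
$$D_0(m,k)\sim D(m,k)\sim T(m,k)^{-1/2}\quad\text{as }m-k\to\infty,$$
uniformly in $k$. In particular, the independence of $m$ in the theorem of Wu and Ye is lost for every $\sigma>0$. A second purpose is to find out whether (1) is needed for all the constraints. We show that the nearly active ones suffice for a weaker estimate, whereas the violated ones do not even ensure that $S\neq\emptyset$.

Other second-order conditions were given by Huang and Ng [9]. Later work on Hölder error bounds includes slope and subdifferential criteria [6] and bounds for polynomial systems with exponents depending on degree and dimension [10]. The comparison of a negative index with the number of constraints, which underlies the easy case $m\le k$, is familiar from optimality conditions [1]. We know of no earlier estimate of $D(m,k)$ for general nonlinear systems with $m>k$.

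The closest quantitative results are geometric. For the special systems $f_i(x)=\epsilon+\langle b_i,x\rangle-\|x\|^2$ on $\mathbb R^k$ with $\|b_i\|\le1$, the defect is governed by the largest ball about $0$ in the convex hull of the $b_i$. The bound $O(\sqrt{\ln(m/k)/k})$ for its radius follows from Bárány and Füredi [2] when $m\ge2k$, and is due to Tikhomirov [15] when $k<m\le2k$. Our upper bound extends it to nonlinear systems. Our lower bound cannot in general be obtained from quadratic systems (Remark 4.1).

Several ideas come from the work that followed Spencer's discrepancy theorem [14]. We move orthogonally to tight constraints, as do Lovett and Meka [11], and we apply a trace estimate to a regularized maximum, as do Pesenti and Vladu [12]. Potentials involving both the slacks and the remaining squared norm appear in Reis and Song [13]. Exponential potentials, with the constant $\sqrt{2\ln m}$, and potentials solving the heat equation are used in prediction with expert advice [4, 7].

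We shall need the following notation and facts.

- $\overline B(R)$ is the closed ball of radius $R$ about $0$, and $\mathbf 1:=(1,\dots,1)$.
- When (1) holds, $b_i$ denotes the orthogonal projection of $\nabla f_i(x)-\xi$ onto $E$. Thus $\|b_i\|\le\sigma$.
- For $\sigma>0$, replacing $f_i$ with $c\sigma^{-2}f_i(\sigma\,\cdot/c)$ turns $C_k(c,\sigma)$ into $C_k(1,1)$ and multiplies distances by $c/\sigma$. We call this *rescaling*.

For $s>0$ and $d\in\mathbb R$ define
$$p(d,s):=2\,\mathbf P(\sqrt s\,Z>d),\qquad U(d,s):=2\,\mathbf E(\sqrt s\,Z-d)_+^2,$$
and set $p=U=0$ when $s\le0\le d$. Both functions are $C^\infty$ on $\{s>0\}\cup\{d>0\}$, where
$$U_s=\tfrac12U_{dd}=p,\qquad p_s=\tfrac12p_{dd}. \tag{4}$$
Each of their derivatives is bounded on $\{d\ge d_0,\ s\le s_0\}$ for any $d_0,s_0>0$. Also $U_d<0$ for $s>0$, and $U$ is continuous on $[0,\infty)^2$. For $d\ge0$, the function $p(d,\cdot)$ is nondecreasing with values in $[0,1]$, and
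$$U(d,s)=\int_0^sp(d,r)\,dr=\mathbf E(s-d^2Z^{-2})_+\le s\,p(d,s). \tag{5}$$
Hence, for $h>0$ and $s_h:=h^2/z^2$, with $z$ as in (3),
$$m\,p(h,s_h)=k,\qquad \max_{s\ge0}\,[ks-mU(h,s)]=ks_h-mU(h,s_h)=h^2T(m,k). \tag{6}$$

## 2. Sufficient conditions

We use Stegall's principle [5, Chapter 1, Theorem 4.1]: if a real-valued lower semicontinuous (l.s.c.) function is bounded below on a closed ball of a Hilbert space, then it attains its minimum there after the addition of a suitable linear functional of arbitrarily small norm. The next lemma is a variant of the argument for [16, Theorem 3.1].

**Lemma 2.1.** *Let $g:\overline B(R)\to[0,\infty)$ be l.s.c. and let $\gamma\in\mathbb R$. Suppose that, whenever $\|x\|<R$ and $\theta<\gamma$, there is a unit vector $u$ such that*
$$g(x+tu)+g(x-tu)\le2g(x)-2\theta t^2\quad\text{for all small }t.$$
*Then $\gamma R^2\le g(0)$.*

*Proof.* We may assume that $\gamma>0$. Let $0<\theta'<\gamma$. For some $\zeta$ of arbitrarily small norm, $g+\theta'\|\cdot\|^2+\langle\zeta,\cdot\rangle$ has a minimizer on $\overline B(R)$. The hypothesis with $\theta\in(\theta',\gamma)$ excludes an interior minimizer. Comparison with the origin gives $\theta'R^2\le g(0)+\|\zeta\|R$. Now let $\zeta\to0$ and $\theta'\to\gamma$. $\square$

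**Theorem 2.2.** *Suppose that $C_k(c,\sigma)$ holds at each point outside $S$. Then $S\ne\emptyset$, and (2) holds with*

(i) *$D=0$ if $m\le k$;*

(ii) *$D=\sqrt{2\ln m/k}$ for all $m$ and $k$;*

(iii) *$D=T(m,k-1)^{-1/2}$ if $m>k\ge2$.*

*Proof.* The case $\sigma=0$ follows by letting $\sigma\downarrow0$. After rescaling and translation, we may take $c=\sigma=1$ and consider only the point $0\notin S$. It suffices to prove
$$R^2\le f(0)+DR\quad\text{whenever }0<R<d_S(0), \tag{7}$$
since this also forces $d_S(0)<\infty$. Note that $f>0$ on $\overline B(R)$.

(i) As $m-1<k$, at each point of the ball there is a unit vector $u\in E$ for which all the numbers $\langle b_i,u\rangle$ agree. Lemma 2.1 applies to $g=f$ with $\gamma=1$.

(ii) We may assume that $m\ge2$. For $\beta>0$ let $g:=\beta^{-1}\ln\sum_ie^{\beta f_i}$ and $\pi_i:=e^{\beta(f_i-g)}$, so that $\sum_i\pi_i=1$. For a unit vector $u\in E$, bounding a variance by a second moment gives
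$$\tfrac12\langle\nabla^2g\,u,u\rangle\le-1+\tfrac\beta2\sum_i\pi_i\langle b_i,u\rangle^2.$$
The last sum is a quadratic form of trace at most $1$ on $E$, so it is at most $1/k$ for some unit $u$. By Lemma 2.1,
$$\Big(1-\frac\beta{2k}\Big)R^2\le f(0)+\frac{\ln m}\beta.$$
Taking $\beta=\sqrt{2k\ln m}/R$ gives (7).

(iii) Put $\kappa:=k-1$ and
$$V(d):=\max_{s\ge0}\Big[\kappa s-\sum_iU(d_i,s)\Big],\qquad d\in[0,\infty)^m.$$
As $s\to\infty$, the $s$-derivative of the bracket tends to $\kappa-m<0$, locally uniformly in $d$. Thus the maximum is attained and $V$ is continuous. It is also nondecreasing in each coordinate. On $\overline B(R)$ define
$$g(x):=\min\big\{h\ge f(x):V\big((h-f_i(x))_{i\in I}\big)\ge R^2-\|x\|^2\big\}.$$
This function has a closed epigraph, and (6) gives $f\le g\le f+DR$. It remains to verify the hypothesis of Lemma 2.1 with $\gamma=1$.

Fix $\|x\|<R$ and put $d_i:=g(x)-f_i(x)$. Since $V(d)>0$, the maximum defining $V(d)$ is attained at some $s>0$. The positive numbers $p_i:=p(d_i,s)$ therefore have sum $\kappa$. Let $A:=\{i:d_i=0\}$. Since $p_i=1$ on $A$ and $m>\kappa$, we have $|A|<\kappa$.

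Consider the vectors $u\in E$ satisfying
$$\langle b_i,u\rangle=0\quad(i\in A),\qquad \sum_iU_d(d_i,s)\langle b_i,u\rangle=-2\langle x,u\rangle.$$
They form a subspace of dimension at least $\kappa-|A|\ge1$. On it, the form $\sum_ip_i\langle b_i,u\rangle^2$ has trace at most $\sum_{i\notin A}p_i=\kappa-|A|$. So the subspace contains a unit vector $u$ for which $\lambda_i:=\langle b_i,u\rangle$ satisfies $\sum_ip_i\lambda_i^2\le1$.

Given $\eta>0$, let $h(t):=g(x)+t\langle\xi,u\rangle-(1-2\eta)t^2$. For small $|t|$, condition (1) gives
$$h(t)-f_i(x+tu)\ge d_i(t):=d_i-t\lambda_i+\eta t^2\ge0.$$
By (4) and the choice of $u$, for small $|t|$ we have
$$\begin{aligned}
V(d(t))&\ge\kappa s-\sum_iU(d_i(t),s)\\
&=V(d)-2t\langle x,u\rangle-t^2\sum_ip_i\lambda_i^2+\eta t^2\sum_i|U_d(d_i,s)|+o(t^2)\\
&\ge R^2-\|x+tu\|^2.
\end{aligned}$$
Thus $g(x+tu)\le h(t)$ for small $t$ of either sign. Adding the inequalities for $t$ and $-t$ completes the proof. $\square$

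*Remark 2.1.* The coefficient of $f_+$ in (2) cannot be reduced, as $f(x)=1-c\|x\|^2$ with $\sigma=0$ shows.

## 3. Lower bounds

This section is devoted to the following result.

**Theorem 3.1.** *Let $L\ge5$ and $n\ge1$ be integers, and put $J:=2L+1$. Suppose that either*

(a) *$K=k+J$ and $\sigma=1$, or*

(b) *$K=k(n+J+1)$ and $\sigma=n^{-1/2}$.*

*If $m>K$, then*
$$D_0(m,k)\ge\frac{1-4/L}{\sigma\sqrt{T(m,K)}}.$$

We keep these data fixed and put $R:=T(m,K)^{-1/2}$. A point of our space will encode a path in $\mathbb R^m$, and each coordinate of the path will carry a clock that records its quadratic variation. We arrange that $\|x\|^2$ is essentially the sum of the $K$ smallest clocks. Only $J$ linear restrictions on each step are then needed to force some coordinate to be large. The first lemma shows that these restrictions leave enough directions free.

**Lemma 3.2.** *Let $q\in(0,1]^m$ have sum $K$, and let $W\subseteq\mathbb R^m$ be a subspace of codimension at most $J$. Then $W$ contains a $k$-dimensional subspace $E$ such that*
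$$u_i^2\le\sigma^2q_i\|u\|^2\quad\text{for all }u\in E,\ i\in I.$$

*Proof.* In case (a) we use Horn's theorem [8], by which every vector in $[0,1]^m$ with integer sum $K$ is the diagonal of an orthogonal projection $P$ of rank $K$. For $u$ in the range of $P$ we have $u_i^2=\langle u,Pe_i\rangle^2\le q_i\|u\|^2$. This range meets $W$ in dimension at least $k$.

In case (b), select greedily disjoint sets $I_1,\dots,I_k\subseteq I$, each of $q$-mass in $[n+J,n+J+1)$. Let $w^j$ be an extreme point of the nonempty polytope
$$\{w\in W:\ |w_i|\le\sqrt{q_i}\ \ (i\in I_j),\quad w_i=0\ \ (i\notin I_j)\}.$$
As in [3], at most $J$ indices $i\in I_j$ have $|w^j_i|<\sqrt{q_i}$. Otherwise a nonzero vector of $W$ would be supported on those indices, contradicting extremality. Hence $\|w^j\|^2\ge n$. If $u=\sum_jt_jw^j$ and $i\in I_j$, then $u_i^2\le t_j^2q_i\le q_i\|u\|^2/n$. The span of the $w^j$ is the required subspace. $\square$

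Fix $\delta\in(0,1)$ and put $\beta:=m/\delta$. For $y,v\in\mathbb R^m$, let $\Sigma(v)$ be the sum of the $K$ smallest coordinates of $v$, and let
$$\Lambda(y):=\frac1\beta\ln\sum_ie^{\beta y_i},\qquad \Psi(v):=-\frac1\beta\ln\sum_{A\subseteq I,\ |A|=K}\exp\Big(-\beta\sum_{i\in A}v_i\Big).$$
Then $\Lambda$ is convex, and
$$\max_iy_i\le\Lambda(y)\le\max_iy_i+\delta,\qquad \Sigma-\delta\le\Psi\le\Sigma. \tag{8}$$
The vector $q(v):=\nabla\Psi(v)$ is the mean of the indicator vector of a random $K$-element set, each set having positive probability. So it lies in $(0,1]^m$ and has sum $K$. The Hessian of $\Psi$ is $-\beta$ times the covariance of that indicator vector, and is therefore bounded.

Call $R^2/L,2R^2/L,\dots,R^2$ the *levels*. For each level $h$, take $s_h$ from (6) with $K$ in place of $k$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on $[\delta,\infty)$, and set
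$$P_h(y,v):=\sum_i\chi(h-y_i)\,p(h-y_i,s_h-v_i),$$
$$Q_h(y,v):=\sum_i\chi(h-y_i)\,U(h-y_i,s_h-v_i).$$
Together with $\Lambda$, these form a family $\mathcal F$ of $J$ smooth functions of $(y,v)$.

For $x=(x^1,\dots,x^N)\in(\mathbb R^m)^N$, with the Euclidean norm, start from $y^0=v^0=0$ and define
$$a_i^l:=\frac{x_i^l}{\sqrt{q_i(v^{l-1})+\delta^2}},\qquad y_i^l:=y_i^{l-1}+a_i^l,\qquad v_i^l:=v_i^{l-1}+(a_i^l)^2.$$
Finally, put
$$w(x):=\sum_iv_i^N,\qquad H(x):=\sum_{l=1}^N\sum_{\Theta\in\mathcal F}\big\langle\nabla_y\Theta(y^{l-1},v^{l-1}),a^l\big\rangle^2.$$
All these quantities are $C^\infty$ functions of $x$.

**Lemma 3.3.** *There is $\rho>0$, independent of $N$, such that the conditions $\|x\|\le R$, $\max_l\|x^l\|\le\rho$, and $H(x)=0$ imply*
$$\max_iy_i^N+\delta w(x)\ge R\|x\|-\frac{R^2}L-e(\delta),$$
*where $e(\delta):=2\delta+R\sqrt{2\delta}+R^2\delta/4$.*

*Proof.* We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly in $N$ and $x$. Since $\|a^l\|\le\|x^l\|/\delta$, we have $\sum_l\|a^l\|^3\le\rho R^2/\delta^3=o(1)$. Taylor's formula for $\Psi$ and (8) give
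$$\begin{aligned}
\|x\|^2&=\sum_l\langle q(v^{l-1}),v^l-v^{l-1}\rangle+\delta^2w\\
&=\Psi(v^N)-\Psi(0)+\delta^2w+o(1)\le\Sigma(v^N)+\delta+\delta^2w+o(1).
\end{aligned}\tag{9}$$

Put $Y:=\max_iy_i^N$. As $H(x)=0$ and $\Lambda$ is convex, $\Lambda(y^l)$ is nondecreasing in $l$. Hence $y_i^l\le Y+\delta$ for all $i$ and $l$, and in particular $Y+\delta\ge0$. If $Y+2\delta>R^2$, the assertion follows from $\|x\|\le R$. Otherwise there is a level $h$ with
$$Y+2\delta\le h\le Y+2\delta+R^2/L. \tag{10}$$

All the points $(y^l,v^l)$ then lie in the convex set $\{y_i\le h-\delta,\ v_i\ge0\text{ for all }i\}$. Let $\Theta$ be $P_h$ or $Q_h$. On this set the cutoff equals $1$, the derivatives of $\Theta$ are bounded, and mixed derivatives in distinct $y_i$ vanish. The increment of $\Theta$ in step $l$ is therefore
$$\langle\nabla_y\Theta,a^l\rangle+\sum_i\Big(\tfrac12\partial_{y_i}^2\Theta+\partial_{v_i}\Theta\Big)(a_i^l)^2+O(\|a^l\|^3).$$
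The first term vanishes because $H(x)=0$, and the second vanishes by (4). Thus $P_h$ and $Q_h$ change by $o(1)$ along the whole path.

Write $v:=v^N$ and $p_i:=p(h-y_i^N,s_h-v_i)\in[0,1]$. The initial values of $P_h$ and $Q_h$ are given by (6). Using the inequality in (5), we obtain
$$\sum_ip_i=K+o(1),\qquad \sum_ip_i(s_h-v_i)\ge Ks_h-\frac{h^2}{R^2}+o(1).$$
It follows that $\sum_ip_iv_i\le h^2/R^2+o(1)$.

For small $\rho$, at least $K$ of the $p_i$ are positive. Hence the $K$th smallest coordinate $v_*$ of $v$ lies in $[0,s_h)$, and
$$\Sigma(v)=Kv_*-\sum_i(v_*-v_i)_+\le Kv_*-\sum_ip_i(v_*-v_i)\le\frac{h^2}{R^2}+o(1).$$
With (9), this gives $\|x\|^2\le h^2/R^2+2\delta+\delta^2w$ for small $\rho$. Therefore
$$R\|x\|\le h+R\sqrt{2\delta}+\delta R\sqrt w\le h+R\sqrt{2\delta}+\delta w+\delta R^2/4,$$
and (10) finishes the proof. $\square$

We next replace the restrictions in Lemma 3.3 by penalties, taking care to preserve a suitable subspace at every point.

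**Proposition 3.4.** *For each $\epsilon\in(0,1)$ there are $C^\infty$ functions $f_1,\dots,f_m$ on a Euclidean space that satisfy $C_k(1-\epsilon,\sigma+\epsilon)$ on $\overline B(2R)$, with $f(0)=0$ and*
$$f(x)\ge R\|x\|-\|x\|^2-\frac{R^2}L-\epsilon\quad\text{for }\|x\|\le R. \tag{11}$$

*Proof.* We use twice the following consequence of compactness. If $G_1$ and $G_2\ge0$ are continuous on a compact set and $G_1>0$ wherever $G_2=0$, then $G_1+MG_2>0$ for some $M>0$.

*Step 1: the linear restrictions.* Choose $\delta$ with $e(\delta)<\epsilon$ and $\delta m\sigma^2<\epsilon/2$. Take $\rho$ from Lemma 3.3, and then $N$ with $(N-1)\rho^2\ge R^2$. Put $\ell(x):=R\|x\|-R^2/L-\epsilon$. For some $M_1>0$, the functions
$$F_i:=y_i^N+\delta w+M_1H$$
satisfy
$$\max_iF_i(x)>\ell(x)\quad\text{whenever }\|x\|\le R\text{ and }\max_l\|x^l\|\le\rho. \tag{12}$$

*Step 2: the subspaces.* Given $x$ and $l$, let $q=q(v^{l-1})$. Let $W$ consist of those $u\in\mathbb R^m$ for which $(u_i/\sqrt{q_i+\delta^2})_{i\in I}$ is orthogonal to $\nabla_y\Theta(y^{l-1},v^{l-1})$ for every $\Theta\in\mathcal F$. Lemma 3.2 provides a subspace $E_l(x)\subseteq W$, which we choose to depend only on $x^1,\dots,x^{l-1}$. We regard it as lying in the $l$th factor of $(\mathbb R^m)^N$.

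Suppose first that $x^j=0$ for all $j>l$. On $x+E_l(x)$, the function $H$ is then constant, each $y_i^N$ is affine with slope at most $\sigma$, and $\delta w$ is quadratic with leading part at most $\delta m\sigma^2\|u\|^2$.

Now compare a general $x$ with the point obtained by setting its blocks after the $l$th to zero. First and second derivatives are uniformly continuous on $\overline B(2R)$. So there is $\tau\in(0,\rho)$ such that, if $\|x\|\le2R$ and $\|x^j\|\le\tau$ for all $j>l$, then
$$|\langle\nabla y_i^N(x),u\rangle|\le(\sigma+\epsilon)\|u\|,\qquad \tfrac12\langle\nabla^2F_i(x)u,u\rangle\le\tfrac\epsilon2\|u\|^2 \tag{13}$$
for all $i\in I$ and $u\in E_l(x)$.

*Step 3: the size of the steps.* Choose a smooth $\gamma:\mathbb R\to[0,\infty)$ with zero set $(-\infty,0]$. Choose also a smooth $\zeta:\mathbb R^m\to[0,1]$ that vanishes only at $0$ and equals $1$ for $\|u\|\ge\tau$. For $\omega:\mathbb R\to[0,\infty)$ put
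$$\Pi_\omega(x):=\sum_{l=1}^{N-1}\Big[\gamma(\|x^l\|^2-\rho^2)+\omega(\rho^2-\|x^l\|^2)\,\zeta(x^{l+1})\Big].$$

Let $\omega_0(t):=t_+$, and suppose that $\|x\|\le R$ and $\Pi_{\omega_0}(x)=0$. Then $\|x^l\|\le\rho$ for $l<N$, with equality whenever $x^{l+1}\ne0$. If $x^N\neq0$, all earlier blocks would have norm $\rho$, giving $\|x\|>R$. So $x^N=0$, and (12) applies. Consequently there is $M_2>0$ with
$$\max_iF_i+M_2\Pi_{\omega_0}>\ell\quad\text{on }\overline B(R).$$

Choose $0<\nu<\rho^2-\tau^2$ with $M_2\nu\sup\|\nabla^2\zeta\|\le\epsilon$. Mollifying $\omega_0$ with an even kernel gives a smooth $\omega\ge\omega_0$ such that $\omega(t)=t$ for $t\ge\nu$ and $\omega(t)\le\nu$ for $t\le\nu$. Define
$$f_i(x):=F_i(x)+M_2\Pi_\omega(x)-\|x\|^2.$$
Then $f(0)=0$ and (11) holds.

*Step 4: verification of (1).* Let $\|x\|\le2R$. If all blocks of $x$ have norm at most $\tau$, take $l=1$. Otherwise let $j$ be the last index with $\|x^j\|>\tau$. Take $l=j$ if $j=N$ or $\rho^2-\|x^j\|^2>\nu$, and take $l=j+1$ in the remaining case. In every case (13) applies, and at most two parts of $\Pi_\omega$ involve $x^l$.

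- If $l<N$, then $\rho^2-\|x^l\|^2>\nu$. The $l$th summand is therefore locally equal to $(\rho^2-\|x^l\|^2)\zeta(x^{l+1})$, which is concave in $x^l$.
- If $l>1$, there is the term $\omega(\rho^2-\|x^{l-1}\|^2)\zeta(x^l)$. It is locally constant in $x^l$ when $l=j$, and its first factor is at most $\nu$ when $l=j+1$.

Thus half the Hessian of $M_2\Pi_\omega$ is at most $\epsilon/2$ on $E_l(x)$, and half the Hessian of each $f_i$ is at most $-1+\epsilon$ there. The function $f_i-y_i^N$ does not depend on $i$. Taking $\xi$ to be its gradient at $x$, we obtain the slope bound from (13). $\square$

*Proof of Theorem 3.1.* Apply Proposition 3.4 with $\epsilon<\min\{1/2,R^2(L-4)/L^2\}$. By (11),
$$f(x)>f(0)\quad\text{for }2R/L\le\|x\|\le(1-2/L)R. \tag{14}$$
Approximate the $f_i$ by polynomials in $C^2(\overline B(2R))$, closely enough that (14) persists and $C_k(1-2\epsilon,\sigma+2\epsilon)$ holds on that ball.

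Next subtract $(\|x\|^2/(2R^2))^r$ from every $f_i$, where $r$ is a positive integer. Subtracting a common convex function preserves (1), with a new $\xi$. As $r\to\infty$, the change tends to zero uniformly on $\overline B(R)$, while the new $f$ tends to $-\infty$ uniformly outside $\overline B(2R)$. For large $r$, therefore, (14) still holds, and $f<\min_{\overline B(R)}f-1$ outside $\overline B(2R)$.

Let $\bar x$ minimize $f$ on $\overline B((1-2/L)R)$. By (14), $\|\bar x\|<2R/L$. Add a common constant to the $f_i$ so that $f(\bar x)=\epsilon$. Then $S$ misses $\overline B((1-2/L)R)$ and contains the complement of $\overline B(2R)$. Hence $C_k(1-2\epsilon,\sigma+2\epsilon)$ holds outside $S$, and $d_S(\bar x)\ge(1-4/L)R$. Rescaling and letting $\epsilon\to0$ gives $D_0(m,k)\ge(1-4/L)R/\sigma$. $\square$

For small $m-k$ we use a simpler system.

*Example 3.1.* Let $b_1,\dots,b_{k+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^k$. Its inradius is $1/k$, so $\max_i\langle b_i,x\rangle\ge\|x\|/k$. The functions $f_i(x)=\epsilon+\langle b_i,x\rangle-\|x\|^2$ satisfy $C_k(1,1)$, with $f(0)=\epsilon$ and $d_S(0)\ge1/k$. Repeating constraints shows that $D_0(m,k)\ge1/k$ whenever $m>k$.

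## 4. The best constant

We now combine the two preceding sections.

**Theorem 4.1.**

(i) *If $m\le k$, then $D_0(m,k)=D(m,k)=0$.*

(ii) *There are absolute constants $c_1,c_2>0$ such that, for all $m>k\ge1$,*
$$c_1\sqrt{\frac{\ln(m/k)}k}\le D_0(m,k)\le D(m,k)\le c_2\sqrt{\frac{\ln(m/k)}k}.$$

(iii) *Along every sequence of pairs with $m-k\to\infty$,*
$$D_0(m,k)^2\,T(m,k)\to1\quad\text{and}\quad D(m,k)^2\,T(m,k)\to1.$$

*Proof.* Part (i) is Theorem 2.2(i). For the other parts write $\alpha=k/m$ and
$$\frac1{T(m,k)}=\Gamma(\alpha)\,\frac{\ln(m/k)}k,\qquad \Gamma(\alpha):=\frac{\alpha}{2\ln(1/\alpha)\int_z^\infty t^{-2}\varphi(t)\,dt}, \tag{15}$$
where $\mathbf P(|Z|>z)=\alpha$. As $\alpha\to0$, twice the integral is asymptotic to $\alpha/z^2$, and $z^2\sim2\ln(1/\alpha)$. As $\alpha\to1$, the integral is asymptotic to $\varphi(0)/z$, and $\ln(1/\alpha)\sim2\varphi(0)z$. Thus $\Gamma$ extends to a positive continuous function on $[0,1]$, with $\Gamma(0)=2$ and $\Gamma(1)=\pi/2$.

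To prove (iii), we may pass to a subsequence on which either $k\to\infty$ or $k$ is constant.

If $k\to\infty$, then $k\ln(m/k)\ge k(m-k)/m\ge\frac12\min\{k,m-k\}\to\infty$. For each fixed integer $j$, it follows that $\ln(m/(k+j))\sim\ln(m/k)$. By (15) and the uniform continuity of $\Gamma$, we get $T(m,k+j)\sim T(m,k)$. Theorems 2.2(iii) and 3.1(a) now give
$$(1-4/L)^2\le\liminf D_0^2T\le\limsup D^2T\le1.$$
Let $L\to\infty$.

If $k$ is constant, then (15) gives $T(m,K)\sim K/(2\ln m)$ for each fixed $K$. Theorems 2.2(ii) and 3.1(b) give
$$(1-4/L)^2\frac n{n+2L+2}\le\liminf D_0^2T\le\limsup D^2T\le1.$$
Let $n\to\infty$ and then $L\to\infty$.

By (iii) and (15), there is an integer $j_0\ge2$ such that (ii) holds for $m-k\ge j_0$. For $1\le m-k<j_0$ we have
$$\frac{\ln2}{k^2}\le\frac{\ln(m/k)}k\le\frac{j_0}{k^2}.$$
Here the lower bound follows from Example 3.1. For the upper bound, Theorem 2.2 gives $D^2\le j_0(\max\Gamma)/(k-1)^2$ if $k\ge2$, and $D^2\le2\ln j_0$ if $k=1$. $\square$

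Evaluating (15) yields the following special cases.

**Corollary 4.2.** *Each of $D_0(m,k)$ and $D(m,k)$ is asymptotic to*

(i) *$\sqrt{2\ln(m/k)/k}$ if $m/k\to\infty$;*

(ii) *$(1.063\ldots)/\sqrt k$ if $m=2k\to\infty$;*

(iii) *$\sqrt{\pi(m-k)/2}\,/\,k$ if $m-k\to\infty$ and $m/k\to1$.*

*Remark 4.1.* For quadratic systems, the setting of [16, Corollary 3.8], inequality (2) always holds with $D=1$. Indeed, a unit vector $u\in E$ with $\langle\xi,u\rangle\le0$ gives $f(x+tu)\le f(x)+\sigma t-ct^2$ for all $t\ge0$. The growth of $D(m,k)$ to infinity for fixed $k$ therefore requires nonconstant Hessians.

*Remark 4.2.* When $m-k$ is positive and bounded, Theorem 4.1 determines the constants only up to an absolute factor. The dimensions and degrees of the polynomial examples are not claimed to be optimal.

## 5. Conditions on nearly active constraints

The condition in [16, Theorem 3.7] involves only the functions attaining the maximum. When $m>k$ and $\sigma>0$, this does not suffice, even if all violated constraints are included.

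*Example 5.1.* Let $X=\mathbb R^k$ and $m=k+1$. Put $\psi(x):=C+\sum_j\ln\sin^2(\pi x_j)$, with $C$ so large that $\psi(x)>0$ whenever every $x_j$ has distance at least $1/(2m)$ from the integers. Let $\vartheta$ be smooth and nondecreasing, equal to the identity on $[-1,\infty)$, and constant on $(-\infty,-2]$. Then $g:=\vartheta\circ\psi$ extends to a smooth periodic function on $\mathbb R^k$. For $\lambda>0$ define
$$f_i(x):=\lambda^2g\Big(\frac x\lambda-\frac im\mathbf 1\Big),\qquad i\in I.$$
For each $j$, at most one $i$ puts $x_j/\lambda-i/m$ at distance less than $1/(2m)$ from the integers. Since $m>k$, some $f_i(x)$ is positive at every $x$, so $S=\emptyset$. On the other hand, $(\ln\sin^2\pi t)''\le-2\pi^2$, and the gradients of the $f_i$ are uniformly $O(\lambda)$. Given $\sigma>0$, for small $\lambda$ every violated constraint thus satisfies (1) with $E=X$, $\xi=0$, and $c=1$.

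It does suffice to include the constraints whose values lie within a window of width proportional to $\sigma^2$ below the maximum.

**Theorem 5.1.** *Let $m>k$ and $c,\sigma>0$, and put*
$$\Delta:=\frac{44\,\sigma^2}{ck}\Big(1+\ln\frac{2m}k\Big).$$
*Suppose that at each $x\notin S$ there are a $k$-dimensional subspace $E$ and a vector $\xi$ such that (1) holds for all $u\in E$ and all $i$ with $f_i(x)\ge f(x)-\Delta$. Then $S\ne\emptyset$ and*
$$c\,d_S(x)^2\le2\big(f(x)_++\Delta\big)\quad\text{for all }x\in X.$$

*Proof.* Rescale so that $c=\sigma=1$. Put $r:=2+2\ln(2m/k)$, so that $\Delta=22r/k$, and let $\psi(d):=(1-d/\Delta)_+^r$, which is $C^2$. Let $g(x)$ be the least $h\ge f(x)$ with $\sum_i\psi(h-f_i(x))\le k/2$. Then $g$ is l.s.c. and $f\le g\le f+\Delta$. As in Theorem 2.2, it suffices to verify the hypothesis of Lemma 2.1 with $\gamma=1/2$ at each $x\notin S$.

Put $d_i:=g(x)-f_i(x)$ and $A:=\{i:d_i=0\}$. Then $|A|\le k/2$. Indices with $d_i>\Delta$ impose no restriction near $(x,g(x))$ and may be omitted. All the others satisfy (1).

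If $\sum_i\psi(d_i)<k/2$, set $\bar b:=0$ and choose a unit $u\in E$ orthogonal to the $b_i$ with $i\in A$.

If $\sum_i\psi(d_i)=k/2$, then $\psi(d_i)\le1$ and Hölder's inequality give
$$\sum_i|\psi'(d_i)|\ge\frac{rk}{2\Delta},\qquad \sum_i\psi''(d_i)\le\frac{r^2}{\Delta^2}\,\frac k2\Big(\frac{2m}k\Big)^{2/r}\le\frac{e\,r^2k}{2\Delta^2}.$$
Let $\bar b$ be the average of the $b_i$ with weights proportional to $|\psi'(d_i)|$. The vectors of $E$ orthogonal to $b_i-\bar b$ for all $i\in A$ form a subspace of dimension at least $k/2$. Since $\|b_i-\bar b\|\le2$, taking a trace gives a unit $u$ in this subspace with
$$\sum_i\psi''(d_i)\langle b_i-\bar b,u\rangle^2\le\frac{4e\,r^2}{\Delta^2}<\sum_i|\psi'(d_i)|, \tag{16}$$
where we used $8e<22$.

In either case put $h(t):=g(x)+t\langle\xi+\bar b,u\rangle-t^2/2$. Then
$$h(t)-f_i(x+tu)\ge d_i-t\langle b_i-\bar b,u\rangle+\tfrac12t^2+o(t^2),$$
which is nonnegative for small $|t|$. Moreover $\sum_i\psi(h(t)-f_i(x+tu))\le k/2$ for small $|t|$. In the first case this follows from continuity. In the second, the linear term vanishes by the choice of $\bar b$, and the quadratic term is negative by (16). Hence $g(x+tu)\le h(t)$ for small $t$ of either sign, as required. $\square$

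*Remark 5.1.* The additive defect in Theorem 5.1 is $\sqrt{2\Delta/c}$. For $m\ge2k$, Theorem 4.1(ii) shows that it is optimal up to an absolute factor.
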